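# Detection Thresholds for a Demographic Bonus in Smooth Opaque Rankings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor who cannot query a ranking system sees one ordered list, together with each individual's features and protected attribute. How small a bias can be detected from that list? We answer this question, up to factors $n^{o(1)}$, when $n$ i.i.d. individuals are sorted by an unknown score, plus a constant bonus for one group, plus bounded independent noise that may be absent. We assume $d\ge4$ features with a known density bounded above and below, overlap between the groups, and a score that has $s$ bounded derivatives and increases uniformly in one feature.

We determine the minimax detection threshold at every noise level for two auditors: one who knows the propensity $\mathbb P(Z=1\mid X)$, and one who knows only its smoothness. For a deterministic ranker, the first threshold is $n^{-1/2-s/d}$ if $s\le d$ and $n^{-1-s/(s+d)}$ if $s\ge d$. It is attained by a randomization test that is valid in finite samples. An auditor who knows nothing about the propensity beyond overlap attains the same exponent **if and only if $s/d$ exceeds the golden ratio**. Below that value we find the exact, smaller exponent.

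## 1 INTRODUCTION

Employers, lenders and universities act on ordered lists whose scoring rules stay private. Ferrara, Abrate, Vitale and Bonchi [6] isolate the resulting audit problem. From task features $X$, a protected attribute $Z$ and a single ranking $R$, with no scores and no queries, the auditor must test

$$H_0: Z\perp\!\!\!\perp R\mid X .$$

Their method, Condor, calibrates a kernel statistic by resampling $Z$ from a fitted model of $Z$ given $X$. They show that the population statistic vanishes under $H_0$ and grows linearly when a small group term is added to a noisy score.

Two questions remain. How large can a bias be and still escape every audit of a list of length $n$? And is the model of $Z$ given $X$ needed at all? Both matter especially for deterministic rankers, which the noise assumption of [6, Theorem 3] excludes.

In this paper, we answer both for rankings obtained by sorting $g(X)+\beta Z+\xi$. Here $Z$ is binary, $g$ is unknown with $s$ bounded derivatives and increases uniformly in one feature, and $\xi$ is independent noise with a known bound $\sigma\in[0,1]$. The groups overlap, and the $d\ge4$ features have a known density bounded above and below. Smoothness indices are integers, and all thresholds are up to factors $n^{o(1)}$. Our contributions are:

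(1) **Optimal audits.** We construct one audit that uses the propensity and one that does not. The first controls false alarms in finite samples for every ranker that ignores $Z$ (§4).

(2) **Matching lower bounds.** No audit improves on ours, at any noise level and any smoothness of the propensity (Theorem 1). With constant noise the thresholds agree with classical semiparametric rates. With small noise they are polynomially smaller, and they can approach $n^{-2}$.

(3) **The value of a demographic model.** We determine exactly when knowing the propensity changes the exponent (§5). Table 1 gives the answer for deterministic rankers.

**Table 1: Exponent $a$ of the threshold $n^{-a}$ when $\sigma=0$.**

| Smoothness | Propensity known | Propensity unknown, only measurable |
|---|---|---|
| $s/d<1$ | $\frac sd+\frac12$ | $\frac sd+\frac{s}{2s+d-2}$ |
| $1\le s/d<\frac{1+\sqrt5}2$ | $1+\frac s{s+d}$ | $\frac{2s}{s+d}+\frac s{2s+d}$ |
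| $s/d>\frac{1+\sqrt5}2$ | $1+\frac s{s+d}$ | $1+\frac s{s+d}$ |

## 2 RELATED WORK

**Conditional independence and semiparametric rates.** With continuous features and no further assumptions, no valid test of conditional independence has nontrivial power [18]. Neykov et al. [14] obtain minimax rates under smoothness of the conditional laws.

Closest to our work are Robins et al. [15, 16]. For numerical outcomes with constant noise and a sufficiently regular design, they obtain the rate $n^{-1/2}+n^{-2t/(2t+d)}$ for the expected conditional covariance, where $t$ is the total smoothness of the two regressions. Gu et al. [9] treat black-box classes, also with an $n^{-1/2}$ term. From [15, 16] we take two ideas: a second-order statistic at a bandwidth below the sample spacing, and priors that perturb outcome and propensity together. Those lower bounds rely on outcome noise. In ours, uncertainty about the score and the coarseness of ranks must take its place. The convolution argument in our bias bound is as in [7].

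**Low noise.** Bakhvalov [1] found the rate $n^{-1/2-s/d}$ for randomized integration from exact function values. Blanchet et al. [3] extend it to $n^{-1/2}(\sigma+n^{-s/d})$. Our known-propensity threshold has this form when $s\le d$ or $\sigma\ge1/n$. These works involve neither ranks nor confounding. Subtracting a fitted predictor before a randomization test is standard [13, 17], and we use the conditional randomization test of [5].

**Rankings.** Rank-based inference in transformation models gives root-$n$ results for parametric scores with fixed noise [2, 10]. Yan et al. [21] study the computational problem of explaining a ranking by a linear score and hidden group bonuses. We know of no earlier minimax thresholds for detecting a bonus from a ranking by an unknown smooth score with vanishing noise.

## 3 PRELIMINARIES

Let $\|f\|_k$ be the largest sup norm of the derivatives of $f\in C^k$ of order at most $k$. For $k=0$ we require only measurability. Fix integers $d\ge4$, $s\ge1$, $q\ge0$, constants $L\ge3$ and $\eta\in(0,\frac12)$, and a density $p$ on $[0,1]^d$ with $\eta\le p\le1/\eta$. Set

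$$\mathcal G=\{g:\|g\|_s\le L,\ \partial_1g\ge1\},\qquad \Pi_q=\{\pi:\eta\le\pi\le1-\eta,\ \|\pi\|_q\le L\}.$$

**DEFINITION 1 (BONUS MODEL).** *The triples $O_i=(X_i,Z_i,\xi_i)$, $i\le n$, are i.i.d. The features $X_i$ have density $p$, and $Z_i\in\{0,1\}$ has propensity $\mathbb P(Z_i=1\mid X_i)=\pi(X_i)$. The noise $\xi_i$ is independent of $(X_i,Z_i)$ and has an arbitrary law on $[-\sigma,\sigma]$, where $\sigma=\sigma_n\in[0,1]$. The scores are*

$$S_i=g(X_i)+\beta Z_i+\xi_i,\qquad g\in\mathcal G .$$

*The auditor observes $\mathbf X$, $\mathbf Z$ and the ranking $\mathbf r$ of the scores.*

Ties have probability zero. The condition $\partial_1g\ge1$ sets the scale of $\beta$. The score is conditionally independent of $Z$ given $X$ exactly when $\beta=0$.

Both auditors below know $p$, $\sigma$ and the constants, but neither $g$ nor the noise law. The **informed** auditor is given $\pi$, which may be any element of $\Pi_0$. The **uninformed** auditor knows only that $\pi\in\Pi_q$.

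**DEFINITION 2 (DETECTION THRESHOLD).** *An auditor's risk is*

$$\mathcal R_n(\rho)=\inf_{\text{tests}}\Big\{\sup_{\beta=0}\mathbb P(\text{reject})+\sup_{|\beta|\ge\rho}\mathbb P(\text{accept})\Big\},$$

*with suprema over everything that auditor does not know. A sequence $\rho_n$ is a **detection threshold** if $\mathcal R_n(n^\gamma\rho_n)\to0$ and $\mathcal R_n(n^{-\gamma}\rho_n)\to1$ for every $\gamma>0$.*

**Table 2: Notation**

| Notation | Description |
|---|---|
| $t=s+q$ | Total smoothness |
| $\ell=\max\{n^{-1/d},n^{-2/(s+d)}\}$ | Spatial resolution |
| $\epsilon=\max\{\sigma,\ell^s\}$ | Score resolution |
| $v(h)=\sigma^2+\epsilon/n+h^2\ell^{2s-2}$ | Variance of a comparison at distance $h$ |
| $h_\star$ | Unique positive root of $n^2h^{2t+d}=v(h)$ |
| $\bar h=\min\{h_\star,n^{-1/d}\}$ | Comparison distance |
| $\Lambda=\log n$ | Logarithmic factor |

Constants $c,C>0$ depend only on $d,s,q,L,\eta$ and $\gamma$. All bounds hold for large $n$, uniformly over the model and over $\sigma$. We write "w.h.p." for "with probability tending to one", and $|E|$ for the Lebesgue measure or cardinality of a set.

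## 4 RANK-RESIDUAL AUDITS

**Intuition.** We fit a surrogate ranker on part of the list and record how far the other individuals stand from their predicted positions. Scores are predicted to within about $\epsilon$. Reading a score from a rank adds a counting error of variance $\epsilon/n$. Each residual therefore has variance about $\epsilon^2+\epsilon/n$, and the informed auditor averages $n$ of them.

The uninformed auditor must also guard against prediction errors that are correlated with $Z$, and so compares individuals at a small distance $h$. There are about $n^2h^d$ such pairs. Their prediction errors nearly cancel, leaving variance $v(h)$ and bias $h^t$. The two balance at $h_\star$.

**Formalization.** Let $\omega(x)=\prod_k\omega_1(x_k)$, where $\omega_1$ is a smooth probability density that is positive exactly on $(\frac18,\frac78)$. Let $\omega_0$ be a smooth probability density supported in $[\frac14,\frac34]^d$.

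Let $K$ be a bounded kernel on $[-1,1]^d$ with $\int K=1$, vanishing moments of orders $1,\dots,t-1$, and $\int|K|\le1+\eta$. To obtain one, start from the uniform density on a tiny cube around $0$. Subtract the polynomial of degree below $t$ on $[-1,1]^d$ that has integral zero and the same moments of orders $1,\dots,t-1$. This polynomial tends to zero as the cube shrinks. Write $K_h=h^{-d}K(\cdot/h)$.

---

**Algorithm 1** Rank-residual audits

**Input:** $(\mathbf X,\mathbf Z,\mathbf r)$, with indices split in advance into folds $I_1,\dots,I_4$ of size $N=\lfloor n/4\rfloor$.

**Step 1: Fit a surrogate.** Call $\hat g\in\mathcal G$ *feasible* if $\hat g(X_i)>\hat g(X_j)-2\sigma$ whenever $i,j\in I_1$, $Z_i=Z_j=0$, and $i$ is ranked above $j$. Take the first feasible element of a fixed sup-norm dense sequence in $\mathcal G$. If there is none, take $\hat g(x)=x_1$.

**Step 2: Compute rank residuals.** For $i\in I_3\cup I_4$, set

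$$Y_i=\frac1N\sum_{k\in I_2}\frac{\omega(X_k)}{p(X_k)}\Big(\mathbf 1\{i\text{ is ranked above }k\}-\mathbf 1\{\hat g(X_i)>\hat g(X_k)\}\Big).$$

**Step 3: Compute the statistic.** With $h=\bar h\Lambda$, the informed and uninformed auditors use, respectively,

$$T_I=\frac1N\sum_{i\in I_3}\frac{\omega_0(X_i)}{p(X_i)}\big(Z_i-\pi(X_i)\big)Y_i,$$

$$T_U=\frac1{N^2}\sum_{i\in I_3}\sum_{j\in I_4}\frac{\omega_0(X_i)K_h(X_j-X_i)}{p(X_i)p(X_j)}\,Z_i\,(Y_i-Y_j).$$

---

In the bonus model $g$ itself is feasible. The constraints are strict, so Step 1 finds a feasible element.

### 4.1 Characterization of the Thresholds

**THEOREM 1.** *In the bonus model, for all integers $d\ge4$, $s\ge1$, $q\ge0$ and every sequence $\sigma_n\in[0,1]$, the informed and uninformed auditors have detection thresholds*

$$\rho_I=\frac{\epsilon}{\sqrt n}+\frac{\sqrt\epsilon}{n}\qquad\text{and}\qquad\rho_U=\rho_I+h_\star^{\,s+q}.$$

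The two halves are proved in the Appendix.

**Attainability:** Algorithm 1, calibrated as below, detects every bonus larger than $n^\gamma$ times the threshold (Theorem 2).

**Impossibility:** No test detects every bonus that is a sufficiently large power of $\log n$ below the threshold (Theorem 3).

### 4.2 Statistical Calibration

The informed auditor keeps the $Y_i$ fixed and redraws $Z_i\sim\mathrm{Bernoulli}(\pi(X_i))$ for $i\in I_3$, obtaining $T_I^*$. The $p$-value is $\mathbb P(|T_I^*|\ge|T_I|\mid\text{data})$.

This $p$-value is valid at every $n$ for any mechanism with $\mathbf r\perp\!\!\!\perp\mathbf Z\mid\mathbf X$, inside or outside the bonus model. Indeed, given $\mathbf X$, $\mathbf r$ and $(Z_i)_{i\in I_1}$, the residuals are fixed and $T_I$ has the same law as $T_I^*$.

For Theorem 1, the informed auditor rejects at level $1/\log n$. The uninformed auditor rejects when $|T_U|>n^{\gamma/2}\rho_U$.

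## 5 INTERPRETATION

We first determine when a model of $Z$ given $X$ helps.

**COROLLARY 1.** *In the setting of Theorem 1, suppose $\rho_I\asymp n^{-a}$. If $s+q\ge ad$, then $\rho_U\asymp\rho_I$. Otherwise $\rho_U/\rho_I$ grows at least as a positive power of $n$.*

PROOF. The first claim follows from $\rho_U\asymp\rho_I+\bar h^t$ (Lemma 1). For the second, let $a'=a-t/d>0$ and $z=h_\star n^{1/d}$. If $z\ge n^{-a'/(2t)}$, then $h_\star^t\ge cn^{a'/2}\rho_I$. Otherwise $v(h_\star)\ge z^2v(n^{-1/d})$, and Lemma 1(a) gives

$$h_\star^{2t}=\frac{v(h_\star)}{nz^d}\ge cz^{2-d}\rho_I^2\ge cn^{a'/t}\rho_I^2.\qquad\square$$

For $\sigma=1$ we get $\rho_U\asymp n^{-1/2}+n^{-2t/(2t+d)}$, and the criterion is the familiar $s+q\ge d/2$ of [15, 16]. Deterministic rankers behave differently.

**COROLLARY 2.** *In the setting of Theorem 1 with $\sigma=0$ and $q=0$, the exponents are those of Table 1. They coincide if and only if $s/d>(1+\sqrt5)/2$.*

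PROOF. The informed column follows from $\epsilon=\ell^s$.

If $s<d$, Lemma 1(c) gives $v(h_\star)\asymp h_\star^2\ell^{2s-2}$. Hence $h_\star\asymp\ell n^{-1/(2s+d-2)}$, and we note that $s/(2s+d-2)<1/2$.

If $s\ge d$, then $n^2\ell^{2s+d}=\epsilon\ge2\epsilon/n\ge v(\ell)$, so $h_\star\le\ell$. Hence $v(h_\star)\asymp\epsilon/n$ and $h_\star\asymp\ell n^{-1/(2s+d)}$. Finally,

$$\frac{2s}{s+d}+\frac s{2s+d}\ge1+\frac s{s+d}\iff s^2\ge sd+d^2,$$

and equality is impossible for positive integers. □

**Connection to causal diagnosis.** The diagnostic matrix of [6] separates mediated influence, $Z\to X\to R$, from direct influence, $Z\to R$. Theorem 1 gives the resolution at which one list separates them in our model. The proof of Theorem 3 shows the obstacle. A score that ignores $Z$ but follows fine variations of the propensity is indistinguishable from a score that opposes those variations and adds a bonus. When $\epsilon>1/n$, even disclosing the scores does not lower either threshold.

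## 6 CONCLUSIONS

We determined how small a constant bonus can be detected from one smooth opaque ranking, from deterministic rankers to constant noise. For deterministic rankers the threshold can lie far below $n^{-1/2}$, and sufficient smoothness of the score makes a demographic model unnecessary.

The results identify exponents, not constants, and we give no running-time bound for Step 1. They do not cover $d\le3$, fractional smoothness, bonuses that vary with $X$, or an uninformed auditor who must also estimate the feature density.

## A APPENDIX

### A.1 Elementary Facts

**LEMMA 1 (SCALES).**

*(a) $\ell^{-d}=\min\{n,n^2\ell^s\}$, $\epsilon\ge n^{-2}$, and $v(n^{-1/d})\asymp n\rho_I^2$.*

*(b) $\bar h\ge n^{-2/d}$, $\rho_U\asymp\rho_I+\bar h^t\le C\epsilon$, and $v(\bar h)/(n^2\bar h^d)\le C\rho_U^2$.*

*(c) If $s<d$, then $\ell^s/n\le h_\star^2\ell^{2s-2}$. If $s\ge d$, then $h_\star\ge\ell^{3/2}$.*

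PROOF. (a) The first two claims follow from the definitions. We have $\epsilon/n\le v(n^{-1/d})\le2\epsilon^2+\epsilon/n$. If $\epsilon>1/n$, then either $\epsilon=\sigma$, or $\epsilon=\ell^s$ with $\ell=n^{-1/d}$. In both cases $v(n^{-1/d})\ge\epsilon^2$.

(b) At $h=n^{-2/d}$ we have $n^2h^{2t+d}=h^{2t}\le h^2\ell^{2s-2}\le v(h)$, so $h_\star\ge n^{-2/d}$. The function $v(h)/(n^2h^d)$ decreases and equals $h_\star^{2t}$ at $h_\star$. By (a), it is of order $\rho_I^2$ at $n^{-1/d}$. Thus $h_\star>n^{-1/d}$ implies $h_\star^t\le C\rho_I$. The claims follow, using $\bar h^t\le\ell^s$ and $\rho_I\le2\epsilon$.

(c) Since $h_\star\le1$, we have $n^2h_\star^{2s+d}\ge v(h_\star)$. For $s<d$ this gives $(h_\star/\ell)^{2s+d-2}\ge1/n$. Integers $1\le s<d$ with $d\ge4$ satisfy $(d-s)(2s+d-2)\ge2d$. Hence $(h_\star/\ell)^2\ge n^{s/d-1}$, which is the claim. For $s\ge d$ we get $(h_\star/\ell)^{2s+d}\ge1/n=\ell^{(s+d)/2}$, so $h_\star/\ell\ge\ell^{1/2}$. □

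For $g\in\mathcal G$, define $F_g(y)=\int\omega(x)\mathbf 1\{g(x)<y\}\,dx$ and the percentile $u_g=F_g\circ g$. Let $B=[\frac15,\frac45]^d$.

**LEMMA 2 (PERCENTILES).** *There is a constant $\tau>0$ such that, for all $g\in\mathcal G$:*

*(a) $\|F_g\|_s\le C$, $\|u_g\|_s\le C$, and $u_g$ is uniform on $[0,1]$ under $\omega$;*

*(b) $u_g(B)\subset[4\tau,1-4\tau]$;*

*(c) $|\{u_g\in I\}|\le C|I|$ for every interval $I\subset[\tau,1-\tau]$.*

PROOF. (a) Fix $x_2,\dots,x_d$. The inverse of $x_1\mapsto g(x)$ has bounded derivatives up to order $s$. Compose it with the primitive of $\omega_1$, which is constant near $0$ and $1$, and extend by constants. Integrating over the other coordinates against their weights gives $F_g$. Uniformity follows from the continuity of $F_g$.

(b) Let $x\in B$. On small balls of constant radius around $x\pm(\frac1{20},0,\dots,0)$ we have $\omega\ge c$. On one ball $g>g(x)$, and on the other $g<g(x)$.

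(c) Fix a closed cube inside $(\frac18,\frac78)^d$ with $\omega$-mass above $1-\tau$. If $F_g(y)\in[\tau,1-\tau]$, this cube meets both $\{g<y\}$ and $\{g\ge y\}$, so it meets $\{g=y\}$. Near such a point the level set is a Lipschitz graph over a ball of constant radius, on which $\omega\ge c$. Integrating $\omega/\partial_1g$ over that ball gives $F_g'(y)\ge c$. So $F_g^{-1}(I)$ has length at most $C|I|$, and $\partial_1g\ge1$ gives the claim. □

We also use the following interpolation inequality. If $|f|\le a$ and $|f^{(s)}|\le C$ on an interval of length $r$, then on that interval

$$|f'|\le C'(a/r+r^{s-1}).\tag{1}$$

It follows from Taylor's formula and the equivalence of norms on polynomials.

### A.2 Attainability

**THEOREM 2 (POWER).** *Fix a sufficiently small $\gamma>0$.*

*(a) If $|\beta|\ge n^\gamma\rho_I$, the informed $p$-value is at most $n^{-\gamma/2}$ w.h.p.*

*(b) Let $\pi\in\Pi_q$. Then $\mathbb P(|T_U|>n^{\gamma/2}\rho_U)$ tends to $0$ if $\beta=0$, and to $1$ if $|\beta|\ge n^\gamma\rho_U$.*

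PROOF. By Lemma 1(b), $n^\gamma\rho_U\le1$ for small $\gamma$. Put

$$b=\min\{|\beta|,1\},\quad\kappa=n^{\gamma/4},\quad\bar\epsilon=\kappa\epsilon+b,\quad u=u_g,\quad e=u_{\hat g}-u .$$

By Lemma 3 below, w.h.p.

$$\|e\|_0\le C(\sigma+n^{-1/(2d)}),\qquad |e|\le\kappa\epsilon\ \text{ on }\{2\tau\le u\le1-2\tau\}.\tag{2}$$

Condition on a first fold for which (2) holds. The weights $1/p$ turn means into expectations $\bar{\mathbb E}$ under uniformly distributed features.

*Few comparisons are mispredicted.* For $o=(x,z,\xi)$ and $o'=(x',z',\xi')$ with scores $S,S'$, let $A(o,o')=\mathbf 1\{S>S'\}-\mathbf 1\{\hat g(x)>\hat g(x')\}$. For $x\in B$ and a large constant $C$,

$$|A(o,o')|\le a(x,x'):=\mathbf 1\{|u(x)-u(x')|\le C\bar\epsilon\}.\tag{3}$$

This is trivial if $|\beta|>1$. Otherwise suppose the gap in $u$ exceeds $C\bar\epsilon$. Then $|g(x)-g(x')|>2\sigma+|\beta|$, so the scores follow the order of $u$. By (2), so does $\hat g$. Here we use the second bound if $u(x')\in[2\tau,1-2\tau]$, and otherwise the first, since the gap is then at least $2\tau$. This proves (3). By Lemma 2(a), $\int\omega(x')a(x,x')\,dx'\le C\bar\epsilon$ for every $x$.

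*The signal.* Let $S_0=g(x)+\xi$ be the score without the bonus. Decompose $y(o):=\bar{\mathbb E}[\omega(X')A(o,O')]$ as $y_0+y_1$, where

$$y_0(x,\xi)=\mathbb E_{\xi'}F_g(g(x)+\xi-\xi')-u_{\hat g}(x),$$

$$y_1(o)=\bar{\mathbb E}\big[\omega(X')\big(\mathbf 1\{S>S'\}-\mathbf 1\{S_0>S_0'\}\big)\big].$$

Since $F_g$ is Lipschitz, $|y_0+e|\le C\sigma$ and $|y_1|\le Cb$. We claim that every function $\tilde\pi$ with values in $[\eta/2,1-\eta/2]$ satisfies

$$\big|\bar{\mathbb E}\big[\omega_0(X)(Z-\tilde\pi(X))y_1(O)\big]\big|\ge cb.\tag{4}$$

Take $\beta>0$, as the other case is symmetric. Then $y_1\ge0$ if $z=1$ and $y_1\le0$ if $z=0$, so the integrand is nonnegative. Keep only $Z=1$, $Z'=0$, and use $\omega\ge c\omega_0$. The left side of (4) is then at least $c\,\mathbb P(0<S_0'-S_0<b)$, with both feature vectors drawn from $\omega_0$. These two scores are i.i.d., continuous and bounded by $L+1$. Split their range into $O(1/b)$ intervals shorter than $b$. By Cauchy–Schwarz they share an interval with probability at least $cb$, which proves (4).

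*Variances.* Let $T$ average a kernel $\Phi$ over all tuples with one argument from each of several independent i.i.d. samples of size $N$. Hoeffding's decomposition [11] gives

$$\operatorname{Var}T\le\sum_{J\ne\emptyset}N^{-|J|}\,\mathbb E\big(\mathbb E[\Phi\mid O_J]\big)^2,\tag{5}$$

where $J$ runs over sets of arguments.

(a) The term $y_0$ contributes nothing to $\mathbb ET_I$, so $|\mathbb ET_I|\ge cb$ by (4). By (3), $\mathbb E[\omega_0(X_i)Y_i^2]\le C(\bar\epsilon^2+\bar\epsilon/n)$. Together with (3) and (5), this gives

$$\operatorname{Var}T_I+\mathbb E(T_I^*)^2\le C\Big(\frac{\bar\epsilon^2}n+\frac{\bar\epsilon}{n^2}\Big)\le C\Big(\kappa^2\rho_I^2+\frac{b^2}n+b\rho_I\Big)\le Cn^{-\gamma}b^2 .$$

So w.h.p. $|T_I|\ge cb/2$, and the $p$-value is then at most $Cb^{-2}\mathbb E[(T_I^*)^2\mid\text{data}]$. Markov's inequality proves (a).

(b) Let $\bar y(x)=\mathbb Ey_0(x,\xi)$, so that $\|\bar y\|_s\le C$. Near $0$, define

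$$\Xi(r)=\int\omega_0(x)\pi(x)\,\bar y(x+r)\,dx .$$

Its derivatives up to order $t$ are bounded: place $s$ of them on $\bar y$, change variables, and place the rest on $\omega_0\pi$. The contribution of $y_0$ to $\mathbb ET_U$ is therefore $\Xi(0)-\int K(r)\Xi(hr)\,dr=O(h^t)$.

The contribution of $y_1$ is $\bar{\mathbb E}[(\omega_0Z-K_h*(\omega_0\pi))\,y_1]$. Extend $\pi$ by $\frac12$ outside the cube and let $\tilde\pi=K_h*\pi$. Then $K_h*(\omega_0\pi)=\omega_0\tilde\pi+O(h)$. Since $\int|K|\le1+\eta$, the values of $\tilde\pi$ lie in $[\eta/2,1-\eta/2]$. By (4),

$$|\mathbb ET_U|\le Ch^t\ \text{ if }\beta=0,\qquad |\mathbb ET_U|\ge cb-Ch^t\ \text{ in general}.\tag{6}$$

Number the arguments from $I_3,I_4,I_2$ as $1,2,3$. The kernel of $T_U$ vanishes unless $x_1,x_2\in B$, where $\omega\ge c$. Hence

$$|\Phi|\le C|K_h(x_2-x_1)|\,\omega(x_1)\omega(x_2)\omega(x_3)\big(a(x_1,x_3)+a(x_2,x_3)\big).$$

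The second moments in (5) are thus at most:

- $C\bar\epsilon^2$ if $|J|=1$;
- $C\bar\epsilon$ if $J=\{1,3\}$ or $J=\{2,3\}$;
- $C\bar\epsilon h^{-d}$ if $J=\{1,2,3\}$.

For $J=\{1,2\}$, the conditional mean is bounded by $C|K_h(x_2-x_1)|\,|y(o_1)-y(o_2)|$. By (1) and (2), $|\nabla e|\le C(\kappa\epsilon)^{1-1/s}$ on $B$. Therefore

$$\operatorname{Var}T_U\le C\Big(\frac{\bar\epsilon^2}n+\frac{\bar\epsilon}{n^2}+\frac{\sigma^2+b^2+\kappa^2h^2\epsilon^{2-2/s}+\bar\epsilon/n}{n^2h^d}\Big).$$

We have $\bar h^2\epsilon^{2-2/s}\le v(\bar h)$, because $\bar h\le\sigma^{1/s}$ when $\epsilon=\sigma$. Lemma 1(b) also gives $n^2h^d\ge\Lambda^d$ and $n^{-2}+(n^3h^d)^{-1}\le C\rho_U^2/\epsilon\le C\rho_U$. Hence

$$\operatorname{Var}T_U\le C(\kappa^2\rho_U^2+b\rho_U+b^2/\Lambda).$$

Since $h^t\le\rho_U\Lambda^t$, (6) and Chebyshev's inequality prove (b). □

**LEMMA 3 (ACCURACY OF THE SURROGATE).** *Fix $\gamma>0$, and let $u=u_g$ and $J=[2\tau,1-2\tau]$. W.h.p., for every feasible $\hat g$, the error $e=u_{\hat g}-u$ satisfies*

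*(i) $\|e\|_0\le C(\sigma+n^{-1/(2d)})$;*

*(ii) $|e(x)|\le n^\gamma\epsilon$ whenever $u(x)\in J$.*

PROOF. Write $\hat u=u_{\hat g}$. Since $p(1-\pi)\ge\eta^2$, we can mark members of $I_1$ independently with probability $\eta^2$, so that marked individuals have $Z=0$ and i.i.d. uniform features. W.h.p. at least $cn$ are marked.

(i) W.h.p. every point is within $n^{-1/(2d)}$ of a marked one. Put $r=2\sigma+Cn^{-1/(2d)}$. Applying feasibility to nearby marked points, $g(x')<g(x)-r$ implies $\hat g(x')<\hat g(x)+r$. So $F_g(g(x)-r)\le F_{\hat g}(\hat g(x)+r)$, which gives $u\le\hat u+Cr$. The reverse bound is symmetric.

(ii) We may assume that $\gamma$ is small. We may also assume $\sigma<n^{-\gamma}$, since otherwise there is nothing to prove. The bound in (i) is then at most $Cn^{-c}$. Fix $\hat g\in\mathcal G$ that satisfies (i) and violates (ii). We give it a short description and show that w.h.p. the sample rules out all such descriptions.

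*Choosing a scale.* Let $\lambda=\ell n^{\gamma/(2s)}\le n^{-c}$ and $k=\lceil8s/\gamma\rceil$. Partition the cube into $M\le n$ equal cubic cells with side in $[\lambda/2,\lambda]$. Let $D_j$ be the union of the cells whose centre satisfies $\operatorname{dist}(u,J)\le(j+1)\Lambda^{-2}$. Let $m_j(\theta)$ count the cells of $D_j$ on which $\sup|e|\ge\theta$.

Choose $j\ge0$ and $\theta\in\{1,\frac12,\frac14,\dots\}$ to maximize $2^{-j}\theta^km_j(\theta)$. Put $m=m_j(\theta)$, and let $H$ be the union of these $m$ cells. Maximality has three consequences.

- Since (ii) fails, $m_0(\theta_0)\ge1$ for some dyadic $\theta_0\ge n^\gamma\epsilon/2$. Hence $\theta\ge n^{3\gamma/4}\epsilon/2$ and $j\le C\Lambda$. In particular, $u(D_{j+2})\subset[\tau,1-\tau]$.
- Comparison with index $j+2$ gives $|e|\le a:=8n^{1/k}\theta$ on $D_{j+2}$.
- Comparison with $(j+1,\theta/32)$ gives $m_{j+1}(\theta/32)\le Cm$.

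Apply (1) to axis-parallel segments of length $\theta^{1/s}=o(\Lambda^{-2})$. Those meeting $D_{j+1}$ stay in $D_{j+2}$. So on each cell of $D_{j+1}$, the oscillation of $e$ is at most

$$Cn^{1/k}\theta^{1-1/s}\lambda\le Cn^{-\gamma/(8s)}\theta=o(\theta).$$

Hence $|e|\ge15\theta/16$ on $H$. There is also a cellwise constant function $e^\circ$ with $|e-e^\circ|\le\theta/32$ on $D_{j+1}$, which is nonzero on at most $Cm$ cells and takes values in $\frac\theta{64}\mathbb Z\cap[-2,2]$. Call $(j,\theta,H,e^\circ)$ the *sketch* of $\hat g$. For each $m$ there are at most $\exp(Cm\Lambda)$ sketches.

*Pairs that rule out a sketch.* Put $u^\circ=u+e^\circ$. Let $\mathcal E$ be the set of $(x,x')\in H\times D_{j+1}$ for which

$$u(x')-u(x)\quad\text{and}\quad u^\circ(x)-u^\circ(x')$$

are both above $\theta/4$ or both below $-\theta/4$. This set depends only on $g$ and the sketch. On such a pair, $u$ and $\hat u$ give opposite orders with margins of at least $3\theta/16$. Since $\sigma=o(\theta)$, the functions $g$ and $\hat g$ give opposite orders with margins above $2\sigma$. So one marked pair in $\mathcal E$ makes every $\hat g$ with this sketch infeasible.

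Let $x\in H$ with $e(x)>0$; the other sign is symmetric. Both $u$ and $\hat u$ are uniform under $\omega$, so the set

$$\{x':u(x')>u(x)+\theta/4,\ \ \hat u(x')<\hat u(x)-5\theta/16\}$$

has $\omega$-mass at least $e(x)-9\theta/16\ge3\theta/8$. Its points satisfy $|u(x')-u(x)|\le2\|e\|_0=o(\Lambda^{-2})$. They therefore lie in $D_{j+1}$, and $(x,x')\in\mathcal E$. Thus $|\mathcal E|\ge c\theta m/M$.

Every pair in $\mathcal E$ has $|u(x)-u(x')|\le2a$. By Lemma 2(c), all sections of $\mathcal E$ have measure at most $Ca$. By Lemma 4 and Lemma 1(a), the probability that $cn$ marked points contain no pair in $\mathcal E$ is at most

$$2\exp\Big(-c\,\frac mM\,n^{-1/k}\min\{n^2\ell^s,n\}\Big)\le2\exp(-cmn^{\gamma/s}).$$

The sum over all sketches and all $m\ge1$ tends to zero. □

The next lemma is an elementary bound of the type proved by Janson [12].

**LEMMA 4 (HITTING A SET OF PAIRS).** *Let all sections of $\mathcal E\subset[0,1]^d\times[0,1]^d$, in both directions, have measure at most $D$. For independent uniform points $X_1,\dots,X_N,X_1',\dots,X_N'$,*

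$$\mathbb P\big(\text{no }(X_i,X_j')\text{ lies in }\mathcal E\big)\le2\exp\big(-\tfrac14|\mathcal E|\min\{N^2,N/D\}\big).$$

PROOF. Let $U_i$ be the measure of the union of the sections at $X_1,\dots,X_i$. Put $\lambda=\min\{N,1/D\}$ and $U^*=|\mathcal E|/(2D)$. While $U_{i-1}\le U^*$, the next increment lies in $[0,D]$ and has conditional mean at least $|\mathcal E|-DU^*=|\mathcal E|/2$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, induction gives

$$\mathbb E[\exp(-\lambda U_N);\,U_N\le U^*]\le\exp(-N\lambda|\mathcal E|/4).$$

The probability in question is at most $\mathbb E\exp(-NU_N)$, and the event $U_N>U^*$ contributes at most $\exp(-NU^*)$. □

### A.3 Impossibility

In this subsection $h=h_\star/\Lambda$, and $A\preceq A'$ means $A\le C\Lambda^CA'$.

Let $G_0$ be the stationary Matérn Gaussian field on $\mathbb R^d$ whose reproducing kernel Hilbert space is the Sobolev space $H^{s+d}$. Its paths are $C^s$ [20]. We use two standard facts [4]. By Fernique's theorem, its $C^s$ norm on a unit cube has Gaussian tails. By the Cameron–Martin theorem, the Kullback–Leibler (KL) divergence between the laws of $G_0$ and $G_0+Q$ is at most $C\|Q\|_{H^{s+d}}^2$.

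Put $G(x)=\ell^s\Lambda^{-4}G_0(x/\ell)$, and draw $\xi_i\sim\mathcal N(0,\sigma^2\Lambda^{-8})$ independently. By union bounds, w.h.p.

$$|\partial^\alpha G|\le\ell^{s-|\alpha|}\Lambda^{-3}\ \text{ on }[0,1]^d\text{ for }|\alpha|\le s,\qquad\max_i|\xi_i|\le\sigma\Lambda^{-3}.\tag{7}$$

Given offsets $V=(V_i)$, consider the scores

$$S_i=2X_{i1}+G(X_i)+\xi_i+V_i.\tag{8}$$

Call distinct individuals *twins* if their features are within sup-distance $2h$.

We will twice use the following fact. In a graph on i.i.d. points, suppose each edge is determined by its endpoints and has probability at most $\nu\le C/(n\Lambda)$ given either endpoint. Then

$$\text{w.h.p. every component has at most }\Lambda\text{ vertices}.\tag{9}$$

Indeed, for $k=\lfloor\Lambda\rfloor$ the expected number of trees on $k$ vertices is at most $\binom nkk^{k-2}\nu^{k-1}\to0$.

**LEMMA 5 (MASKING).** *Let $(\mathbf X,\mathbf Z,V,V')$ be independent of $(G,\xi)$, with $X_i$ i.i.d. from $p$. Suppose that w.h.p., for all $i$,*

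$$|V_i|,|V_i'|\le\epsilon\Lambda^{-3}\qquad\text{and}\qquad\mathbb E[(V_i-V_i')^2\mid\mathbf X]\le\Delta^2 .$$

*There is a constant $D_0$ such that the laws of $(\mathbf X,\mathbf Z,\mathbf r)$ under the offsets $V$ and $V'$ have total variation distance $o(1)$ in each of these cases:*

*(a) $\Delta\le\rho_I\Lambda^{-D_0}$;*

*(b) $h_\star\le n^{-1/d}$, $\Delta\le h_\star^t\Lambda^{-D_0}$, and $V_i=V_i'$ whenever $i$ has no twin.*

*If $\epsilon>1/n$, the same holds with the scores in place of $\mathbf r$.*

PROOF. We reveal a linear function of the scores that, together with $\mathbf X$, determines the ranking w.h.p. We then find costs $c_i(\mathbf X)$ such that changing fixed offsets by $(a_i)$ changes its law by at most $\sum_ic_ia_i^2$ in KL divergence. On an event of probability $1-o(1)$, the costs chosen for cases (a) and (b) will satisfy, respectively,

$$\mathbb E\sum_ic_i\preceq\frac n{\epsilon^2+\epsilon/n}\asymp\rho_I^{-2},\qquad\mathbb E\sum_{i\text{ has a twin}}c_i\preceq\frac{n^2h^d}{v(h)}\le h_\star^{-2t}.\tag{10}$$

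By joint convexity, the KL divergence between the two laws of $\mathbf Z$ and the revealed data, given $\mathbf X$, is at most $\sum_ic_i\,\mathbb E[(V_i-V_i')^2\mid\mathbf X]$. For large $D_0$ this tends to zero in probability, and Pinsker's inequality gives the lemma. It remains to prove (10). All statements involving $h$ concern case (b), in which $h\le\ell$.

*Step 1: The cost of a shift.* Fix $\mathbf X$ and $\mathcal A\subset[n]$. Shifting the Gaussian vector $(G(X_j)+\xi_j)_{j\in\mathcal A}$ by $(a_j)$ satisfies both

$$\mathrm{KL}\preceq\sigma^{-2}\sum_ja_j^2\quad(\text{if }\sigma>0)\qquad\text{and}\qquad\mathrm{KL}\preceq\ell^{-2s}\sum_j\Omega_ja_j^2,\tag{11}$$

where

$$\Omega_j=\prod_{l\in\mathcal A\setminus\{j\}}(1+\phi_{jl}),\qquad\phi_{jl}=\frac{C\ell^2}{|X_l-X_j|^2}\,\mathbf 1\{|X_l-X_j|\le2\ell\}.$$

The first bound comes from shifting the noise. For the second, put $y_j=X_j/\ell$. Take a smooth $\chi_0$ supported in the unit ball with $\chi_0(0)=1$, and define

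$$Q_j(y)=\chi_0(y-y_j)\prod_{l\in\mathcal A:\ 0<|y_l-y_j|\le1}\frac{\langle y-y_l,\ y_j-y_l\rangle}{|y_j-y_l|^2}.$$

Then $Q_j(y_l)=\mathbf 1\{l=j\}$ on $\mathcal A$. On the support, each affine factor and its gradient are bounded by $2/|y_j-y_l|$. Let $k_j$ be the number of other points of $\mathcal A$ within distance $2$ of $y_j$. The Leibniz rule gives $(1+k_j)\|Q_j\|_{H^{s+d}}^2\le C\Omega_j$, because fixed powers of $1+k_j$ are at most $C^{k_j}$. The support of $Q_j$ meets at most $k_j$ others, so

$$\Big\|\sum_ja_jQ_j\Big\|_{H^{s+d}}^2\le C\sum_j\Omega_ja_j^2 .$$

The Cameron–Martin bound completes (11).

*Step 2: The case $\epsilon>1/n$.* Reveal all scores, so $\mathcal A=[n]$. An individual has a twin with probability at most $Cnh^d$. With the first bound of (11), the two sums in (10) are therefore $\preceq n/\sigma^2$ and $\preceq n^2h^d/\sigma^2$. If $\epsilon=\sigma$, this proves (10), since $v(h)\le3\sigma^2$.

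Otherwise $\epsilon=\ell^s$, $s<d$ and $\ell^d=1/n$. Given $X_i$,

$$\mathbb E\phi_{il}\le C/n,\qquad\mathbb E[1+\phi_{il};\ l\text{ is a twin of }i]\le C\ell^2h^{d-2}.$$

By independence, $\mathbb E\Omega_i\le C$ and $\mathbb E[\Omega_i;\,i\text{ has a twin}]\le Cn\ell^2h^{d-2}$. With the second bound of (11), the two sums are $\preceq n/\epsilon^2$ and $\preceq n^2h^d/(h^2\ell^{2s-2})$. This settles case (a). In case (b), Lemma 1(c) gives $v(h)\preceq\max\{\sigma^2,h^2\ell^{2s-2}\}$, so the better of the two bounds in (11) proves (10).

*Step 3: The case $\epsilon\le1/n$.* Now $s\ge d$, $n^2\ell^{s+d}=1$ and $v(h)\le3\epsilon/n$. Link $i$ and $j$ if $|X_{i1}-X_{j1}|\le\epsilon\Lambda^{-2}$, and call the components *blocks*. Let $\mathcal A$ be the union of the blocks with at least two members. By (7), w.h.p. individuals in different blocks are ranked by their first coordinates. We therefore reveal only the score differences within blocks.

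W.h.p. the first coordinates have three properties.

- Blocks have at most $\Lambda$ members, by (9).
- Every interval of length $4h$ contains at most $Cnh$ of them. This follows from Chernoff's bound, since $nh\ge\sqrt n/\Lambda$.
- Every interval of length $4\ell$ contains at most $Cn^2\epsilon\ell$ of those from $\mathcal A$. In particular, $|\mathcal A|\le Cn^2\epsilon$.

For the third, count the ordered linked pairs whose first member lies in a given interval of length $\ell$. Since $n\epsilon\le1$, the count has mean and variance at most $Cn^2\epsilon\ell$. Also $n^2\epsilon\ell\ge\ell^{1-d}$. Chebyshev's inequality over $O(1/\ell)$ intervals gives failure probability $O(\ell^{d-2})$. Condition on first coordinates with these three properties.

Raising one offset has the same effect on the revealed differences as lowering all the other offsets in its block. This lets us move the competitors of an individual, instead of separating that individual from a twin. By (11) and Cauchy–Schwarz, we may take

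$$c_i\preceq\epsilon^{-2}\sum_{j\ne i\text{ in the block of }i}\Omega_j,$$

where we set $\phi_{jl}=0$ if $\epsilon=\sigma$.

The vectors of the remaining $d-1$ coordinates are independent and have bounded densities. Fix $j$ and condition also on $X_j$. At most $C\ell^{1-d}$ of the $\phi_{jl}$ can be nonzero. Since $d-1\ge3$,

$$\mathbb E\phi_{jl}\le C\ell^{d-1},\qquad\mathbb E[\phi_{jl};\,X_l\in Q]\le C\ell^2h^{d-3}$$

for every cube $Q$ of side $4h$. So any product of distinct factors of $\Omega_j$ has mean at most $C$. This gives $\mathbb E\sum_ic_i\preceq n^2/\epsilon$, the first part of (10).

Now let $i\ne j$. At most $Cnh$ individuals $l$ can be twins of $i$. Expanding the factors indexed by $i$ and $l$ gives

$$\mathbb E[\Omega_j;\ l\text{ is a twin of }i]\le\begin{cases}C(h^{d-1}+\ell^{d+1}h^{d-3}),&l\ne j,\\ C\ell^2h^{d-3},&l=j.\end{cases}$$

Summing over $l$,

$$\mathbb E[\Omega_j;\ i\text{ has a twin}]\le Cnh^d\Big(1+\frac{\ell^{d+1}}{h^2}+\frac{\ell^2}{nh^3}\Big)\preceq nh^d,$$

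because $h_\star\ge\ell^{3/2}$ and $\ell^{-d}\le n$. The second sum in (10) is therefore $\preceq n^3h^d/\epsilon\le3n^2h^d/v(h)$. □

**THEOREM 3 (LOWER BOUNDS).** *For a sufficiently large constant $D$, the informed risk at $\rho_I\Lambda^{-D}$ and the uninformed risk at $\rho_U\Lambda^{-D}$ both tend to $1$. If $\epsilon>1/n$, this remains true when the scores are disclosed.*

PROOF. We construct mixtures over the null and the alternative whose total variation distance is $o(1)$. Their random functions lie in the model w.h.p. Conditioning the priors on this event, and the noise law on $[-\sigma,\sigma]$, changes each mixture by $o(1)$. It follows that the two worst-case errors of every test sum to at least $1-o(1)$.

*Informed auditor.* Under both hypotheses use the given $\pi$ and $g=2x_1+G$, which lies in $\mathcal G$ under (7). Compare $V=0$ with $V_i'=\beta Z_i$, where $\beta=\rho_I\Lambda^{-D}$. Since $\rho_I\le2\epsilon$, Lemma 5(a) applies.

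*Uninformed auditor.* If $h_\star>n^{-1/d}$, then $\rho_U\le C\rho_I$ by the proof of Lemma 1(b), and the preceding construction with $\pi=\frac12$ suffices. Assume $h_\star\le n^{-1/d}$. For a large constant $D_1$, put

$$w=h^s\Lambda^{-D_1},\qquad\delta=h^q\Lambda^{-D_1}.$$

*(i) A fine random field.* Take a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\chi(\cdot-k)^2=1$. With independent standard normal $\zeta_k$, let

$$\Gamma(x)=\sum_k\zeta_k\,\chi(x/h-k),\qquad W=\psi\circ\Gamma .$$

Here $\psi$ is the increasing odd map that sends the standard normal density $\varphi$ to

$$\mu(y)=\tfrac12\varphi(y-\delta)+\tfrac12\varphi(y+\delta)=\varphi(y)\exp(-\delta^2/2)\cosh(\delta y).$$

Each $W(x)$ has density $\mu$. We have $|\psi(y)-y|\le\delta$ and $\psi'=\varphi/(\mu\circ\psi)\le2$. For the last bound, $\mu(\psi(y))\ge\frac12\varphi(\psi(y)-\delta)\ge\frac12\varphi(y)$ when $\psi(y)\ge\delta$, and $\mu\ge\varphi(1)\ge\frac12\varphi(0)$ on $[0,\delta]$. Moreover,

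$$\psi''=\psi'\big(\psi\psi'-y-\delta\psi'\tanh(\delta\psi)\big).$$

By induction, every derivative of $\psi$ grows at most polynomially, uniformly in $\delta$. W.h.p. all the relevant $\zeta_k$ are bounded by $\Lambda$. In that case $|\partial^\alpha W|\preceq h^{-|\alpha|}$ for $|\alpha|\le t$, with constants independent of $D_1$.

*(ii) The hypotheses.* Set

$$\text{null:}\qquad\pi=\tfrac12(1+\tanh\delta W),\quad g=2x_1+G+wW,\quad\beta=0;$$

$$\text{alternative:}\qquad\pi=\tfrac12(1-\tanh\delta W),\quad g=2x_1+G+w(W-2\delta),\quad\beta=4w\delta .$$

For large $D_1$, w.h.p. $\pi\in\Pi_q$ and $g\in\mathcal G$. The offsets in (8) are

$$V_i=wW(X_i)\qquad\text{and}\qquad V_i'=w\big(W(X_i)+2\delta(2Z_i-1)\big),$$

respectively. W.h.p. they are bounded by $\epsilon\Lambda^{-3}$. The symmetry $\zeta\mapsto-\zeta$ shows that $(\mathbf X,\mathbf Z)$ has the same law under both hypotheses.

*(iii) Coupling the offsets.* Condition on $(\mathbf X,\mathbf Z)$. Different components of the twin graph involve disjoint sets of coefficients $\zeta_k$, so both conditional laws of $\zeta$ factor over components.

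Suppose $i$ has no twin. Since

$$\mu(y)\cdot\tfrac12(1\pm\tanh\delta y)=\tfrac12\varphi(y\mp\delta),$$

both $V_i/w$ and $V_i'/w$ have the law $\mathcal N((2Z_i-1)\delta,1)$. We couple them to be equal.

By (9), w.h.p. every other component has at most $\Lambda$ members. Under either hypothesis, its coefficients have a density $f$ relative to the standard Gaussian, proportional to $\prod_i(1\pm\tanh\delta W(X_i))$. Each $W(X_i)$ is $2$-Lipschitz in $\zeta$, so $|\nabla\log f|\le4\delta\Lambda$. The inequalities of Talagrand [19] and Gross [8] bound the quadratic Wasserstein distance to the standard Gaussian:

$$\mathcal W_2^2\le2\,\mathrm{KL}\le\mathbb E_f|\nabla\log f|^2\le(4\delta\Lambda)^2 .$$

So the two conditional laws admit a coupling with $\mathbb E|\zeta-\zeta'|^2\le(8\delta\Lambda)^2$. Under it, $\mathbb E(V_i-V_i')^2\le(20w\delta\Lambda)^2$.

Lemma 5(b) now applies with $\Delta=20w\delta\Lambda$, once $D_1$ is large. The alternative has $\beta=4h_\star^t\Lambda^{-t-2D_1}$. Use this construction if $h_\star^t\ge\rho_I$, and the informed one with $\pi=\frac12$ otherwise. This completes the proof. □

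The risk is nonincreasing in $\rho$, so Theorems 2 and 3, with the validity shown in §4.2, prove Theorem 1.
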